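\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Id}{\mathrm I}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\mathsf T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{Quantum State Tomography with\\ Bounded-Sample PPT Measurements}
\author{Claude}
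\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring $t\le d^2$ samples jointly reduces the sample complexity of tomography on $\C^d$ by a factor of order $\sqrt t$. We ask how much of this saving remains if every measurement operator must have positive partial transpose (PPT) across every bipartition of the $t$ samples. For sufficiently small trace norm error $\eps$, we show that the sample complexity becomes
\[
  \frac{d^2}{\eps^2}\max\left\{1,\min\left\{d,\frac{d^2}{t}\right\}\right\},
\]
up to one factor of $\log d$. The lower bound permits classical adaptivity. PPT measurements on up to $d/\log d$ samples therefore save only a constant factor over single-sample measurements, and between $d$ and $d^2$ samples their saving grows essentially linearly in $t$. For states of rank at most $r$, we show that the optimal overhead $r/\sqrt t$ over the collective rate rises to at least order $\min\{r,(r/\sqrt t)^{4/3}\}$. Hence, at every rank and for all $1\ll t\ll r^2$, an optimal protocol must use measurements that are not PPT.

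The lower bounds follow from a dimension-free exclusion principle for PPT ensembles. To prove it, we load the samples one at a time into a fermionic register, using a trace-preserving map that is not a quantum channel but produces valid states from PPT inputs.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In quantum state tomography we are given samples of an unknown state $\rho$ on $\C^d$ and must output a matrix within trace norm distance $\eps$ of it. The cost depends on the measurements allowed. An unrestricted measurement of all the samples needs $\Theta(d^2/\eps^2)$ of them \cite{OW16,HHJWY17}. Measuring one sample at a time needs $\Theta(d^3/\eps^2)$, with or without adaptivity \cite{GKKT20,CHLLS23}.

The interpolation between these rates is now known. Nayak and Zhou \cite{NZ26} proved that, for states of rank at most $r$, sufficiently small $\eps$, and adaptive measurements on at most $t$ samples at a time, the sample complexity is
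\begin{equation}
  \Theta\left(\frac{dr}{\eps^2}\max\left\{1,\frac r{\sqrt t}\right\}\right).
  \label{eq:NZ}
\end{equation}
Keskin, Luo, Majid, and Radzihovsky \cite{KLMR26} independently proved the lower bound for $r=d$.

The parameter $t$ is often read as an amount of entanglement, but it says nothing about the kind of entanglement a measurement has. The Gaussian measurement that attains \eqref{eq:NZ} begins by detecting antisymmetry among the samples. For $t=2$, one of its events is the antisymmetric projector, whose partial transpose has a negative eigenvalue. Is such negativity needed for the $\sqrt t$ saving, or would bound entanglement be enough?

Call a measurement on $t$ samples \emph{PPT} if each of its operators stays positive semidefinite when any subset of the samples is transposed. This class contains all separable measurements. It also contains entangled ones, but none of them can create distillable entanglement across a bipartition by entanglement swapping \cite{Peres96,HHH98}. A \emph{$t$-sample PPT protocol} proceeds in rounds. In each round it applies a PPT measurement to at most $t$ fresh samples, chosen using the earlier outcomes, and it keeps no quantum system afterwards. We say that it \emph{learns} a set of states if, for each $\rho$ in the set, its output satisfies $\norm{\widehat\rho-\rho}_1\le\eps$ with probability at least $2/3$.

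We show that the negativity is needed. Without a rank promise, PPT measurements give no asymptotic saving until they act on almost $d$ samples.

\begin{theorem}[Adaptive PPT lower bound]
\label{thm:full}
There are universal constants $c,\eps_0>0$ for which the following holds for all $d\ge2$, $t\ge1$, and $0<\eps\le\eps_0$. If a $t$-sample PPT protocol learns all states on $\C^d$ from $n$ samples, then
\[
  n\ge c\,\frac{d^2}{\eps^2}\max\left\{1,\min\left\{d,\frac{d^2}{t\ln d}\right\}\right\}.
\]
\end{theorem}

Under a rank promise, the factor $r/\sqrt t$ in \eqref{eq:NZ} is raised to a higher power.

\begin{theorem}[Rank-dependent PPT lower bound]
\label{thm:rank}
There are universal constants $c,\eps_0>0$ for which the following holds for all $d\ge2$, $1\le r\le d$, $t\ge1$, and $0<\eps\le\eps_0$. If a $t$-sample PPT protocol learns all states on $\C^d$ of rank at most $r$ from $n$ samples, then
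\[
  n\ge c\,\frac{dr}{\eps^2}\max\left\{1,\min\left\{r,\left(\frac r{\sqrt t}\right)^{4/3}\right\}\right\}.
\]
\end{theorem}

For $t\le r^2$, this exceeds \eqref{eq:NZ} by a factor of order $\min\{\sqrt t,(r^2/t)^{1/6}\}$. So PPT protocols cannot attain the optimal rate anywhere in the range $1\ll t\ll r^2$.

A variant of the Gaussian measurement shows that Theorem~\ref{thm:full} is tight up to its logarithm.

\begin{proposition}[Nonadaptive PPT upper bound]
\label{prop:upper}
For all $d\ge2$, $1\le r\le d$, $t\ge1$, and $0<\eps\le1$, a nonadaptive $t$-sample PPT protocol learns all states on $\C^d$ of rank at most $r$ from
\[
  O\left(\frac{dr}{\eps^2}\max\left\{1,\min\left\{r,\frac{dr}t\right\}\right\}\right)
\]
samples.
\end{proposition}

At $r=d$, the optimal sample complexity of $t$-sample PPT protocols is therefore
\[
  \begin{cases}
    \Theta(d^3/\eps^2), & t\le d/\ln d,\\
    d^4/(t\eps^2)\ \text{up to a factor }O(\log d), & d/\ln d\le t\le d^2,\\
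    \Theta(d^2/\eps^2), & t\ge d^2.
  \end{cases}
\]
For $r\ll d$, our bounds match when $t=O(\sqrt r)$ and when $t=\Omega(dr)$. We do not determine the rate in between.

Theorem~\ref{thm:full} comes from a Fisher information inequality that holds at every full-rank state and has the optimal leading constant.

\begin{theorem}[Fisher information trace for a PPT measurement]
\label{thm:fisher}
Let $\rho$ have full rank. Parameterize nearby states as $\rho+\sqrt\rho\,K\sqrt\rho$, where $K$ ranges over Hermitian matrices with $\Tr(\rho K)=0$, equipped with the Frobenius inner product. The Fisher information matrix $\cI$ of any PPT measurement on $t$ samples satisfies, at $K=0$,
\[
  \Tr(\cI)\le t\left(1+3\sqrt{t\ln(2t)\Tr(\rho^2)}\right)^2.
\]
\end{theorem}

At $\rho=\Id_d/d$, measuring each sample in a basis gives $\Tr(\cI)=t(1-1/d)$. By the Gill--Massar inequality \cite{GM00}, no separable measurement does better. Theorem~\ref{thm:fisher} extends that conclusion to PPT measurements, up to a factor $1+o(1)$, whenever $t\ln(2t)=o(d)$. For unrestricted measurements the trace can be of order $t^{3/2}$ in this range.

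\subsection*{Related work}

Table~\ref{tab:rates} compares the three measurement models.

\begin{table}[htb]
\centering
\caption{Sample complexity divided by $dr/\eps^2$, up to constants, for $t\le r^2$. U and L mark upper and lower bounds. The PPT column is proved here, and the other two follow from \eqref{eq:NZ}.}
\label{tab:rates}
\medskip
\begin{tabular}{llll}
\toprule
Rank & Single-sample & PPT on $t$ samples & Arbitrary on $t$ samples\\
\midrule
any $r$ & $r$ & U: $\min\{r,dr/t\}$ & $r/\sqrt t$\\
 & & L: $\min\{r,(r/\sqrt t)^{4/3}\}$ & \\
\midrule
$r=d$ & $d$ & U: $\min\{d,d^2/t\}$ & $d/\sqrt t$\\
 & & L: $\min\{d,d^2/(t\ln d)\}$ & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Bounded-sample joint measurements.}
Chen, Li, and Liu \cite{CLL24} found the $\sqrt t$ saving at full rank, up to logarithms and for a limited range of $t$. Pelecanos, Spilecki, and Wright \cite{PSW25} gave the optimal full-rank upper bound for every $t$. Pelecanos, Spilecki, Tang, and Wright \cite{PSTW25} rederived it by random purification. The lower bounds of \cite{NZ26,KLMR26} apply in particular to PPT protocols, and we know of no stronger earlier bound for them. We take the hard low-rank family and the statistical reduction from \cite{NZ26}. The expression of the score through a one-sample marginal is from \cite{KLMR26}, which extends the two-sample calculation of Zhu and Hayashi \cite{ZH18}.

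\paragraph{Lower bounds from partial transposition.}
Relaxing local measurements to PPT measurements is a standard method in data hiding; see Eggeling and Werner \cite{EW02}. Harrow \cite{Harrow23} applied it to property testing through the approximate orthogonality of permutation operators, which requires $t\ll\sqrt d$. Akresh and Beckey \cite{AB26} avoided approximate orthogonality and obtained tight PPT bounds for purity and product testing. These results concern tests between two hypotheses. We instead need to control the information about all parameters together, for $t$ as large as $d^2$.

\paragraph{Bound entanglement in estimation.}
Spin squeezing inequalities can detect bound entanglement \cite{TKGB07}, and bound entangled probe states can outperform separable ones in phase estimation \cite{CPHH15,TV18}. Those works place the entanglement in the state. Here the samples are independent and the restriction is on the measurement.

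\subsection*{Organization}

Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lower} proves the exclusion principle and the three theorems. Section~\ref{sec:upper} proves Proposition~\ref{prop:upper}, and Section~\ref{sec:discussion} lists what remains open.

\section{Proof overview}
\label{sec:overview}

\subsection{Lower bounds}

\subsubsection{The marginal of a measurement operator}

A measurement of $\rho^{\otimes t}$ decomposes that state into an ensemble. The outcome with operator $M_z$ contributes the state $\psi$ proportional to $\sqrt\rho^{\,\otimes t}M_z\sqrt\rho^{\,\otimes t}$. If $\sigma$ is the average one-sample marginal of $\psi$, the Fisher information trace is at most $t^2\E\Tr(\sigma^2)$.

For a product state with factors $v_1,\ldots,v_t$, we have
\[
  t^2\Tr(\sigma^2)=t+\sum_{a\ne b}\abs{\langle v_a,v_b\rangle}^2.
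\]
The last sum is an expectation of swap operators. It is linear in $\psi$, so its ensemble average is $t(t-1)\Tr(\rho^2)$. When the purity of $\rho$ is small, the vectors $v_a$ are nearly orthogonal and $\sigma$ is spread over about $t$ dimensions. A PPT state need not be a mixture of product states, so we need another reason for $\sigma$ to be spread out.

\subsubsection{The exclusion principle}

We use a register of $d$ fermionic modes, initially empty. A sample in state $v$ creates a particle in mode $v$ if that mode is empty and removes one if it is occupied. The creation branch is a completely positive map of the sample. The removal branch is a completely positive map of its transpose. Their sum preserves the trace, by the anticommutation relations. On a PPT input, every sequence of branches gives a positive semidefinite operator, so the register always holds a valid state.

Let $P$ be any projector, possibly depending on $\psi$. Apart from removals, each sample adds $\Tr(P\sigma)$ particles on average to the modes of $P$. These modes can hold only $\rank(P)$ particles. So if $\sigma$ has eigenvalues well above $1/q$, removals must occur during the first $q$ steps. But the expected number of removals is linear in $\psi$, and its ensemble average is at most $\binom q2\Tr(\rho^2)$. This gives
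\[
  \E\Tr(\sigma-2/q)_+\le2(q-1)\Tr(\rho^2),\qquad 1\le q\le t.
\]
Integrating over the threshold bounds $\E\Tr(\sigma^2)$ and introduces the logarithm.

\subsubsection{Rotating a low-rank support}

For the rank-$r$ family, the score of an outcome is a $(d-r)\times r$ matrix. We split it at its $\ell$-th singular value. Relative to single-sample measurements, the leading part gains a factor $O(\ell+t/r)$, by Cauchy--Schwarz for a partially transposed two-sample marginal. The rest is spread over at least $\ell$ directions, and the exclusion principle limits its gain to $O(1+t/\sqrt{\ell r})$. The choice $\ell\approx(t^2/r)^{1/3}$ gives the exponent $4/3$.

\subsection{The tomography protocol}

The Gaussian measurement of \cite{NZ26} returns a matrix $G$ with a random number of columns. We fix that number at $2d$ and report only $GG^\dagger$. For any bipartition of the samples, this is the same measurement as measuring each side with $d$ columns and adding the results, so it is PPT. Using $2d$ columns in place of $O(\sqrt t)$ changes the saving from $\sqrt t$ to $t/d$.

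\section{Preliminaries}
\label{sec:prelim}

We write $\norm\cdot_1$, $\norm\cdot_\F$, and $\norm\cdot_\op$ for the trace, Frobenius, and operator norms, and $F$ for the swap of two tensor factors. For a Hermitian matrix $\sigma$ with eigenvalues $\lambda_i$, put $\Tr(\sigma-x)_+\coloneqq\sum_i\max\{\lambda_i-x,0\}$.

\subsection{PPT operators and ensembles}

An operator $M$ on $(\C^d)^{\otimes t}$ is \emph{PPT} if $M^{\T_J}\succeq0$ for every $J\subseteq[t]$, where $\T_J$ transposes the factors in $J$. The case $J=\emptyset$ says that $M\succeq0$. This property is preserved by nonnegative linear combinations, permutations of the factors, and partial traces. It is also preserved by $M\mapsto KMK^\dagger$ for a product $K=K_1\otimes\cdots\otimes K_t$, since partial transposition only replaces some $K_a$ by their complex conjugates.

A \emph{PPT ensemble for $\rho^{\otimes t}$} is a random state $\psi$ on $(\C^d)^{\otimes t}$ that is almost surely PPT and permutation invariant, and satisfies $\E\psi=\rho^{\otimes t}$. Its \emph{marginal} is the random one-sample reduced state $\sigma$.

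\subsection{Measurements and Fisher information}

We use the adaptive model and measurability conventions of \cite[Section~3]{NZ26}. The sample count of a protocol is the maximum over its executions. A measurement $\mathsf M$ has an operator density $M_z$ with respect to a finite measure $\nu$, with $\int M_z\dd\nu=\Id$. If $\mathsf M$ assigns a PPT operator to every event, then $M_z$ is PPT for almost every $z$.

Averaging $M_z$ over permutations of the samples preserves the PPT property and the outcome law on every $\rho^{\otimes t}$. We therefore always take $M_z$ to be permutation invariant.

For a smooth family $\rho_\theta$ with a Euclidean parameter, let $p_\theta(z)\coloneqq\Tr(M_z\rho_\theta^{\otimes t})$. The Fisher information trace is
\[
  \Tr\bigl(\cI_{\mathsf M}(\theta)\bigr)=\int\frac{\norm{\nabla p_\theta(z)}_2^2}{p_\theta(z)}\dd\nu(z),
\]
with the integrand set to zero where $p_\theta(z)=0$. Complex matrix spaces carry the real inner product $\operatorname{Re}\Tr(X^\dagger Y)$.

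\section{From an exclusion principle to the adaptive lower bounds}
\label{sec:lower}

We first prove the exclusion principle. We then deduce Fisher information bounds at full rank and at low rank, and convert them into sample complexity bounds.

\subsection{An exclusion principle for PPT ensembles}

\begin{proposition}[Exclusion principle]
\label{prop:exclusion}
Let $\sigma$ be the marginal of a PPT ensemble for $\rho^{\otimes t}$. For every integer $1\le q\le t$ and every $0<\eta<1$,
\[
  \E\Tr\left(\sigma-\frac1{(1-\eta)q}\right)_+\le\frac{(q-1)\Tr(\rho^2)}{2\eta(1-\eta)}.
\]
\end{proposition}

\subsubsection{Loading one sample}

Let $\cF$ be the fermionic Fock space on $d$ modes. Its annihilation operators $a_1,\ldots,a_d$ satisfy
\[
  a_ia_j+a_ja_i=0,\qquad a_ia_j^\dagger+a_j^\dagger a_i=\delta_{ij}\Id,
\]
and they all annihilate the vacuum vector $|\Omega\rangle$. For a $d\times d$ matrix $P$, set $N_P\coloneqq\sum_{i,j}P_{ij}a_i^\dagger a_j$. If $P$ is an orthogonal projector, then $N_P$ is a sum of $\rank(P)$ commuting projectors. This gives the Pauli bound
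\begin{equation}
  0\preceq N_P\preceq\rank(P)\,\Id.
  \label{eq:pauli}
\end{equation}

Define operators from $\cF\otimes\C^d$ to $\cF$ by
\[
  A_+\coloneqq\sum_ia_i^\dagger\otimes\langle i|,\qquad A_-\coloneqq\sum_ia_i\otimes\langle i|.
\]
For an operator on $\cF\otimes\C^d$, let $\T$ transpose only the factor $\C^d$. The loading map and the removal operator are
\[
  \Phi(\xi)\coloneqq A_+\xi A_+^\dagger+A_-\xi^\T A_-^\dagger,\qquad
  H\coloneqq(A_-^\dagger A_-)^\T=\sum_{i,j}a_i^\dagger a_j\otimes|j\rangle\langle i|.
\]
On $\cF\otimes\C^d$, we abbreviate $N_P\otimes\Id$ to $N_P$ and $\Id\otimes P$ to $P$.

\begin{lemma}[One loading step]
\label{lem:step}
The map $\Phi$ preserves the trace. For every orthogonal projector $P$, its adjoint satisfies
\begin{equation}
  \Phi^\dagger(N_P)=N_P+P-HP-PH.
  \label{eq:drift}
\end{equation}
If $\xi\succeq0$, $\xi^\T\succeq0$, and $0<\eta<1$, then
\begin{equation}
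  \Tr\bigl(N_P\Phi(\xi)\bigr)-\Tr(N_P\xi)\ge(1-\eta)\Tr(P\xi)-\frac1\eta\Tr(H\xi).
  \label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
The adjoint is $\Phi^\dagger(Y)=A_+^\dagger YA_++(A_-^\dagger YA_-)^\T$. The anticommutation relations give
\[
  A_+^\dagger A_+=\sum_{i,j}a_ja_i^\dagger\otimes|j\rangle\langle i|=\Id-H.
\]
Thus $\Phi^\dagger(\Id)=\Id$, so $\Phi$ preserves the trace.

The same relations give $[N_P,a_i^\dagger]=\sum_kP_{ki}a_k^\dagger$ and $[N_P,a_i]=-\sum_kP_{ik}a_k$. Hence
\[
  N_PA_+=A_+(N_P+P),\qquad N_PA_-=A_-(N_P-P^\T).
\]
For any operator $Y$ on $\cF\otimes\C^d$, we have $(YN_P)^\T=Y^\T N_P$ and $(YP^\T)^\T=PY^\T$. Therefore
\[
  \Phi^\dagger(N_P)=(\Id-H)(N_P+P)+HN_P-PH,
\]
which is \eqref{eq:drift}.

Finally, expanding the right side below and using $P^2=P$ shows that
\begin{equation}
  \eta P-HP-PH+\frac1\eta H=\eta\,P(\Id-H)P+\frac1\eta(\Id-\eta P)H(\Id-\eta P).
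  \label{eq:certificate}
\end{equation}
The first term on the right is positive semidefinite because $\Id-H=A_+^\dagger A_+$. The partial transpose of the second is
\[
  \frac1\eta(\Id-\eta P^\T)A_-^\dagger A_-(\Id-\eta P^\T)\succeq0.
\]
Both terms thus have nonnegative trace against $\xi$. Combining \eqref{eq:certificate} with \eqref{eq:drift} proves \eqref{eq:step}.
\end{proof}

\subsubsection{Loading many samples}

\begin{proof}[Proof of Proposition~\ref{prop:exclusion}]
Fix a state $\psi$ of the ensemble, and put $\omega_0\coloneqq|\Omega\rangle\langle\Omega|\otimes\psi$. For $0\le j<t$, obtain $\omega_{j+1}$ from $\omega_j$ by applying $\Phi$ to $\cF$ and sample $j+1$. Then $\omega_j$ acts on $\cF$ and samples $j+1,\ldots,t$.

We claim that $\omega_j^{\T_J}\succeq0$ for every set $J$ of the remaining samples. For $j=0$, this is the PPT property of $\psi$. The induction step follows from
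\[
  \omega_{j+1}^{\T_J}=A_+\,\omega_j^{\T_J}A_+^\dagger+A_-\,\omega_j^{\T_{J\cup\{j+1\}}}A_-^\dagger.
\]

Let $w_j$ be the marginal of $\omega_j$ on $\cF$. For $j<t$, let $\xi_j$ be its marginal on $\cF$ and sample $j+1$, so that $w_{j+1}=\Phi(\xi_j)$. By the claim and trace preservation, $w_j$ is a state, both $\xi_j$ and $\xi_j^\T$ are positive semidefinite, and the sample marginal of $\xi_j$ is $\sigma$.

Sum \eqref{eq:step} over $0\le j<q$. Since $\Tr(N_Pw_0)=0$, the bound \eqref{eq:pauli} gives, for every orthogonal projector $P$,
\[
  \rank(P)\ge\Tr(N_Pw_q)\ge(1-\eta)q\Tr(P\sigma)-\frac1\eta\sum_{j=0}^{q-1}\Tr(H\xi_j).
\]
Choose $P$ to project onto the eigenvectors of $\sigma$ with eigenvalue above $1/((1-\eta)q)$. Rearranging yields
\begin{equation}
  \Tr\left(\sigma-\frac1{(1-\eta)q}\right)_+\le\frac1{\eta(1-\eta)q}\sum_{j=0}^{q-1}\Tr(H\xi_j).
  \label{eq:pointwise}
\end{equation}

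The right side does not involve $P$ and is linear in $\psi$. Its expectation is therefore its value at $\psi=\rho^{\otimes t}$, and we take this input for the rest of the proof. Now $\xi_j=w_j\otimes\rho$. The formula for $H$ shows that $\Tr(H(w\otimes Y))=\Tr(N_Yw)$ for all $w$ and $Y$.

Write $\rho=\sum_i\lambda_iP_i$ with mutually orthogonal rank-one projectors $P_i$. By \eqref{eq:drift},
\[
  \Tr(N_{P_i}w_{j+1})-\Tr(N_{P_i}w_j)=\lambda_i-2\lambda_i\Tr(N_{P_i}w_j)\le\lambda_i.
\]
It follows that
\[
  \Tr(H\xi_j)=\sum_i\lambda_i\Tr(N_{P_i}w_j)\le j\Tr(\rho^2).
\]
So the sum in \eqref{eq:pointwise} has expectation at most $\binom q2\Tr(\rho^2)$, which proves the proposition.
\end{proof}

\begin{corollary}[Purity of the marginal]
\label{cor:purity}
The marginal $\sigma$ of a PPT ensemble for $\rho^{\otimes t}$ satisfies
\[
  t\E\Tr(\sigma^2)\le(1+3\sqrt y)^2,\qquad\text{where }y\coloneqq t\ln(2t)\Tr(\rho^2).
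\]
\end{corollary}

\begin{proof}
Fix $0<\eta\le1/2$, and put $b\coloneqq1/(1-\eta)$, $x_0\coloneqq b/t$, and $\varphi(x)\coloneqq\E\Tr(\sigma-x)_+$. For $x\ge x_0$, the integer $q\coloneqq\lceil b/x\rceil$ lies in $[1,t]$ and satisfies $b/q\le x$ and $q-1\le b/x$. Proposition~\ref{prop:exclusion} gives
\[
  \varphi(x)\le\frac{b^2\Tr(\rho^2)}{2\eta x}.
\]
Every $\lambda\in[0,1]$ satisfies
\[
  \lambda^2\le x_0\lambda+x_0(\lambda-x_0)_++2\int_{x_0}^b(\lambda-x)_+\dd x,
\]
with equality when $\lambda\ge x_0$. Sum over the eigenvalues of $\sigma$ and take expectations to get
\[
  \E\Tr(\sigma^2)\le\frac bt+\frac{b^2\Tr(\rho^2)}\eta\left(\frac12+\ln t\right).
\]
Since $b\le1+2\eta\le2$, this gives $t\E\Tr(\sigma^2)\le1+2\eta+4y/\eta$. If $y\le1/8$, take $\eta=\sqrt{2y}$ to obtain $1+4\sqrt{2y}$. Otherwise take $\eta=1/2$ to obtain $2+8y$. In each case the result is at most $(1+3\sqrt y)^2$.
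\end{proof}

\subsection{Fisher information trace for PPT measurements}

\subsubsection{Full-rank states}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Let $z$ be the outcome on $\rho^{\otimes t}$, and set
\[
  \psi_z\coloneqq\frac{\sqrt\rho^{\,\otimes t}M_z\sqrt\rho^{\,\otimes t}}{p_0(z)}.
\]
This state is PPT and permutation invariant. Its mean is $\rho^{\otimes t}$ because $\int M_z\dd\nu=\Id$. Let $\sigma_z$ be its marginal.

The likelihood is $p_K(z)=p_0(z)\Tr(\psi_z(\Id+K)^{\otimes t})$, so the derivative of $\log p_K(z)$ at $0$ in direction $K$ is $t\Tr(\sigma_zK)$. Summing the squares over an orthonormal basis of directions gives $\Tr(\cI)\le t^2\E\Tr(\sigma_z^2)$. Now apply Corollary~\ref{cor:purity}.
\end{proof}

\subsubsection{The support rotation family}

Let $r\le d/2$ and $m\coloneqq d-r$. Write $\C^d=S\oplus S^\perp$ with $\dim S=r$. Let $\Pi$ project onto $S$, and put $\Pi^\perp\coloneqq\Id-\Pi$. For a linear map $X:S\to S^\perp$, let $\rho_X$ be the maximally mixed state on $\{v+Xv:v\in S\}$. We use three facts about this family from \cite[Sections~4.1 and~4.2]{NZ26}.
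\begin{enumerate}
\item If $\norm X_\op,\norm Y_\op\le1/4$, then
\begin{equation}
  \norm{X-Y}_1\le2r\norm{\rho_X-\rho_Y}_1.
  \label{eq:metric}
\end{equation}
\item For each $X$ there is a unitary $U$ with the following property. The Fisher information trace at $X$ of any measurement on $t$ samples is at most that of its conjugate by $U^{\otimes t}$ at $0$.
\item A single-sample measurement has Fisher information trace at most $4d/r$.
\end{enumerate}

\begin{proposition}[Fisher information for support rotations]
\label{prop:rotation}
For every $X$ and every PPT measurement $\mathsf M$ on $t\le r^2$ samples,
\[
  \Tr\bigl(\cI_{\mathsf M}(X)\bigr)\le\frac{40dt}r\left(1+\left(\frac{t^2}r\right)^{1/3}\right).
\]
\end{proposition}

Conjugation by $U^{\otimes t}$ preserves the PPT property. By the second and third facts, it is enough to work at the parameter $0$ with $t\ge2$.

We extend maps on $S$ by zero on $S^\perp$. For an operator $X$ on $\C^d$ with $X=X\Pi$, define
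\[
  R_X\coloneqq\sum_{a=1}^t\Pi^{\otimes(a-1)}\otimes X\otimes\Pi^{\otimes(t-a)}.
\]
The reference state is $\rho_0^{\otimes t}=r^{-t}\Pi^{\otimes t}$, and its derivative in direction $X:S\to S^\perp$ is $r^{-t}(R_X+R_X^\dagger)$. Put $\alpha_z\coloneqq\Tr(M_z\Pi^{\otimes t})$. Define $Z_z:S\to S^\perp$ by requiring $\Tr(Z_z^\dagger X)=\Tr(M_zR_X)$ for all $X:S\to S^\perp$. Then
\begin{equation}
  \Tr\bigl(\cI_{\mathsf M}(0)\bigr)=\frac4{r^t}\int\frac{\norm{Z_z}_\F^2}{\alpha_z}\dd\nu(z).
  \label{eq:rotation-fisher}
\end{equation}
Since $R_X=R_X\Pi^{\otimes t}$, Cauchy--Schwarz gives
\begin{equation}
  \abs{\Tr(Z_z^\dagger X)}^2\le\alpha_z\Tr(M_zR_XR_X^\dagger)\qquad(X:S\to S^\perp).
  \label{eq:CS}
\end{equation}
In particular $Z_z=0$ whenever $\alpha_z=0$.

Fix an integer $1\le\ell\le r$. Let $Q_z$ be a measurably chosen projector onto $\ell$ leading right singular vectors of $Z_z$ in $S$. We bound the two parts of $Z_z$ in units of
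\[
  \tau\coloneqq tmr^{t-1}.
\]

\begin{lemma}[The leading singular directions]
\label{lem:head}
We have
\[
  \int\frac{\norm{Z_zQ_z}_\F^2}{\alpha_z}\dd\nu(z)\le\tau\left(2\ell+\frac tr\right).
\]
\end{lemma}

\begin{proof}
We omit the subscript $z$. Compress the last $t-2$ factors of $M$ to $S$ and trace them out. The resulting two-sample operator $M'$ is PPT and swap invariant, and $\int M'\dd\nu=r^{t-2}\Id$. For orthogonal projectors $P,P'$, put
\[
  \beta(P,P')\coloneqq\Tr\bigl(M'(P\otimes P')F\bigr).
\]
Swap invariance makes $\beta$ real and symmetric.

Let $\phi_P\coloneqq\sum_iu_i\otimes\overline{u_i}$, where $(u_i)$ is an orthonormal basis of the range of $P$. Transposing the second factor of $(P\otimes P')F$ gives $\phi_P\phi_{P'}^\dagger$. Since $M'$ is PPT, we conclude that
\begin{equation}
  \beta(P,P)\ge0,\qquad\beta(P,P')^2\le\beta(P,P)\,\beta(P',P').
  \label{eq:beta}
\end{equation}

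Let $h_1,\ldots,h_\ell$ be an orthonormal basis of the range of $Q$. In the product $R_XR_X^\dagger$, separate the $t$ terms in which $X$ and $X^\dagger$ act on the same sample from the $t(t-1)$ terms in which they act on different samples. This gives, for any $P$,
\begin{equation}
  0\le\sum_{i,k}\Tr\bigl(MR_{u_ih_k^\dagger}R_{u_ih_k^\dagger}^\dagger\bigr)
  =\ell t\Tr\bigl(M'(P\otimes\Pi)\bigr)+t(t-1)\beta(P,Q).
  \label{eq:hopping}
\end{equation}

First take $P=\Pi-Q$. Then $\Tr(M'(P\otimes\Pi))\le\alpha$, so $\beta(\Pi-Q,Q)\ge-\ell\alpha/(t-1)$. Expanding $\beta(\Pi,\Pi)$ and using $\beta(\Pi-Q,\Pi-Q)\ge0$, we get
\begin{equation}
  \beta(Q,Q)\le\beta(\Pi,\Pi)+\frac{2\ell\alpha}{t-1}.
  \label{eq:betaQ}
\end{equation}

Next take $P=\Pi^\perp$. Summing \eqref{eq:CS} over $X=u_ih_k^\dagger$ shows that $\norm{ZQ}_\F^2/\alpha$ is at most the quantity in \eqref{eq:hopping}. By \eqref{eq:beta} and \eqref{eq:betaQ},
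\[
  \frac{\norm{ZQ}_\F^2}\alpha\le\ell t\Tr\bigl(M'(\Pi^\perp\otimes\Pi)\bigr)
  +t(t-1)\sqrt{\beta(\Pi^\perp,\Pi^\perp)\left(\beta(\Pi,\Pi)+\frac{2\ell\alpha}{t-1}\right)}.
\]
The outcome-dependent projector $Q$ no longer appears on the right. The first term integrates to $\ell\tau$. The integrals of $\beta(\Pi^\perp,\Pi^\perp)$, $\beta(\Pi,\Pi)$, and $\alpha$ are $mr^{t-2}$, $r^{t-1}$, and $r^t$, respectively. By Cauchy--Schwarz and $m\ge r$, the integral of the second term is at most
\[
  \tau\sqrt{\frac{(t-1)^2}{mr}+\frac{2\ell(t-1)}m}
  \le\tau\sqrt{\frac{t^2}{r^2}+\frac{2\ell t}r}
  \le\tau\left(\frac tr+\ell\right).\qedhere
\]
\end{proof}

The first step of the next proof extends the reduction to occupation numbers in \cite[Section~4.2]{NZ26} from rank-one directions to arbitrary ones.

\begin{lemma}[Directions of small operator norm]
\label{lem:tail}
Let $X_z:S\to S^\perp$ depend measurably on $z$, with $\norm{X_z}_\F\le1$ and $\norm{X_z}_\op^2\le1/\ell$. Then
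\[
  \int\Tr(M_zR_{X_z}R_{X_z}^\dagger)\dd\nu(z)\le\tau\left(3+\frac{4t}{\sqrt{\ell r}}\right).
\]
\end{lemma}

\begin{proof}
Fix $z$ and write $X=X_z$. Define
\[
  \Lambda\coloneqq\sum_{a=1}^t\Id^{\otimes(a-1)}\otimes(X^\dagger X+XX^\dagger)\otimes\Id^{\otimes(t-a)},\qquad
  \Pi_1\coloneqq\sum_{a=1}^t\Pi^{\otimes(a-1)}\otimes\Pi^\perp\otimes\Pi^{\otimes(t-a)}.
\]
Since $X^2=0$, the operator $X^\dagger X+XX^\dagger$ commutes with $X$. It also commutes with $\Pi$. Hence $\Lambda$ commutes with $R_X$ and with the projector $\Pi_1$.

Since $\Pi X=0$, we have $R_X^\dagger R_X=\Lambda\Pi^{\otimes t}$, and so $R_XR_X^\dagger R_X=\Lambda R_X$. Thus $R_XR_X^\dagger$ equals $\Lambda$ on the range of $R_X$ and vanishes on its orthogonal complement. That range is a $\Lambda$-invariant subspace of the range of $\Pi_1$, and $\Lambda\succeq0$. Therefore
\begin{equation}
  R_XR_X^\dagger\preceq\Lambda\Pi_1.
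  \label{eq:occupation}
\end{equation}

Compress $M_z$ to $S^\perp\otimes S^{\otimes(t-1)}$ and trace out the first factor. Call the result $B_z$. It is PPT and permutation invariant, and $\int B_z\dd\nu=m\,\Id_S^{\otimes(t-1)}$. If $z$ is drawn with density $\Tr(B_z)/(mr^{t-1})$, then $B_z/\Tr(B_z)$ is a PPT ensemble for $(\Id_S/r)^{\otimes(t-1)}$. Let $\sigma_z$ be its marginal. By \eqref{eq:occupation}, permutation invariance, and $XX^\dagger\preceq\Pi^\perp$,
\begin{equation}
  \int\Tr(M_zR_{X_z}R_{X_z}^\dagger)\dd\nu\le\tau\Bigl(1+(t-1)\E\Tr(\sigma_zX_z^\dagger X_z)\Bigr).
  \label{eq:tail}
\end{equation}

For any integer $1\le q\le t-1$, the two norm bounds on $X_z$ and Proposition~\ref{prop:exclusion} with $\eta=1/2$ give
\[
  \E\Tr(\sigma_zX_z^\dagger X_z)\le\frac2q+\frac1\ell\E\Tr\left(\sigma_z-\frac2q\right)_+\le\frac2q+\frac{2(q-1)}{\ell r}.
\]
With $q\coloneqq\min\{t-1,\lceil\sqrt{\ell r}\rceil\}$, this is at most $2/(t-1)+4/\sqrt{\ell r}$. Substituting into \eqref{eq:tail} proves the lemma.
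\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rotation}]
Set $X_z\coloneqq Z_z(\Pi-Q_z)/\norm{Z_z}_\F$, and $X_z\coloneqq0$ if $Z_z=0$. Every singular value of $Z_z$ after the first $\ell$ is at most $\norm{Z_z}_\F/\sqrt\ell$, so Lemma~\ref{lem:tail} applies. When $Z_z\ne0$,
\[
  \abs{\Tr(Z_z^\dagger X_z)}^2=\frac{\bigl(\norm{Z_z}_\F^2-\norm{Z_zQ_z}_\F^2\bigr)^2}{\norm{Z_z}_\F^2}
  \ge\norm{Z_z}_\F^2-2\norm{Z_zQ_z}_\F^2.
\]
By \eqref{eq:CS}, every outcome therefore satisfies
\[
  \norm{Z_z}_\F^2\le2\norm{Z_zQ_z}_\F^2+\alpha_z\Tr(M_zR_{X_z}R_{X_z}^\dagger).
\]
Insert this into \eqref{eq:rotation-fisher} and apply the two lemmas:
\[
  \Tr\bigl(\cI_{\mathsf M}(0)\bigr)\le\frac{4mt}r\left(4\ell+\frac{2t}r+3+\frac{4t}{\sqrt{\ell r}}\right).
\]
Let $u\coloneqq(t^2/r)^{1/3}$. The assumption $t\le r^2$ gives $t/r\le u\le r$, so we may take $\ell=\lceil u\rceil$. Then $t/\sqrt{\ell r}\le u$, and the expression in parentheses is at most $7+10u$.
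\end{proof}

\subsection{Completion of the lower bounds}

The following lemma is the van Trees argument of \cite[Sections~4.3--4.5]{NZ26}, stated for a general family and a general Fisher information bound.

\begin{lemma}[From Fisher information to sample complexity]
\label{lem:reduction}
There are universal constants $c,\eps_0>0$ with the following property. Let $1\le r\le d/2$. Let $\rho_X$ be a smooth family of states on $\C^d$, indexed by $X\in\C^{(d-r)\times r}$ with $\norm X_\op<1/2$, that satisfies \eqref{eq:metric}. Consider an adaptive protocol that learns this family to error $\eps\le\eps_0$ from $n$ samples. Suppose that, for every $s$, each measurement it may apply to $s$ samples has Fisher information trace at most $\kappa s$ whenever $\norm X_\op\le1/4$. Then
\[
  n\ge\frac{c\,d^2r}{\kappa\eps^2}.
\]
\end{lemma}

\begin{proof}
Let $L>1$ and $0<\delta<1$ be constants to be fixed below. Put $a\coloneqq L\eps$, and take $\eps_0=1/(4L)$.

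Repeat the protocol $k=k(\delta)$ times, and select an output that is within $2\eps$ of a majority of the outputs, or the first output if none is. With probability at least $1-\delta$, the selected output is within $3\eps$ of $\rho_X$. Replace it by the nearest state $\rho_{\widehat X}$ in a finite $\eps$-net of $\{\rho_Y:\norm Y_\op\le a\}$. If $\norm X_\op\le a$, then on success $\norm{\rho_{\widehat X}-\rho_X}_1\le7\eps$, and \eqref{eq:metric} gives $\norm{\widehat X-X}_1\le14r\eps$. In every case $\norm{\widehat X-X}_\op\le2a$ and $\norm{\widehat X-X}_1\le2ar$. Hence
\[
  \E\norm{\widehat X-X}_\F^2\le2a\E\norm{\widehat X-X}_1\le\zeta a^2r,\qquad\zeta\coloneqq28/L+4\delta.
\]

The parameter has real dimension $D\coloneqq2r(d-r)\ge dr$. By the adaptive chain rule \cite[Section~4.3]{NZ26}, the Fisher information of a transcript is the expected sum of the conditional Fisher information matrices of its rounds. Its trace is thus at most $\kappa kn$. By \cite[Section~4.4]{NZ26}, there is a smooth prior density, compactly supported in $\{\norm X_\op<a\}$, whose Fisher information is at most $C_0Dd/a^2$ for a universal $C_0$. The van Trees inequality \cite{GL95}, in the form proved for adaptive transcripts in \cite[Appendix~A]{NZ26}, now gives
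\[
  \zeta a^2r\ge\frac{D^2}{\kappa kn+C_0Dd/a^2}.
\]
So $\kappa kn\ge(1/\zeta-C_0)Dd/a^2$. Choose $L$ and $\delta$ so that $1/\zeta\ge C_0+1$. Then $n\ge d^2r/(kL^2\kappa\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The bound $n=\Omega(d^2/\eps^2)$ holds for every $t$ by \eqref{eq:NZ}. It remains to prove $n=\Omega\bigl(d^3/(\eps^2(1+t\ln d/d))\bigr)$ for $t\le d^2$.

Take $r=\lfloor d/2\rfloor$ and the family
\[
  \rho_X\coloneqq\frac1d\begin{pmatrix}\Id_r&X^\dagger\\X&\Id_{d-r}\end{pmatrix}.
\]
It satisfies \eqref{eq:metric}, because $\norm{\rho_X-\rho_Y}_1=(2/d)\norm{X-Y}_1$ and $d\le4r$. If $\norm X_\op\le1/4$, the eigenvalues of $\rho_X$ lie in $[3/(4d),5/(4d)]$, so $\Tr(\rho_X^2)\le2/d$.

In the coordinates of Theorem~\ref{thm:fisher} at $\rho_X$, a direction $Y$ of this family corresponds to
\[
  K=\frac1d\,\rho_X^{-1/2}\begin{pmatrix}0&Y^\dagger\\Y&0\end{pmatrix}\rho_X^{-1/2},\qquad
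  \norm K_\F\le\frac{4\sqrt2}3\norm Y_\F\le2\norm Y_\F.
\]
The change of coordinates therefore multiplies the Fisher information trace by at most $4$. A PPT measurement on $s\le t$ samples has trace at most
\[
  4s\left(1+3\sqrt{2t\ln(2t)/d}\right)^2=O\bigl(s\,(1+t\ln d/d)\bigr),
\]
where we used $t\le d^2$. Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Replacing $r$ by $\min\{r,\lfloor d/2\rfloor\}\ge r/3$ changes the claimed bound by a constant factor, so assume $r\le d/2$. The bound $n=\Omega(dr/\eps^2)$ follows from \eqref{eq:NZ} and settles the case $t>r^2$.

For $t\le r^2$, apply Lemma~\ref{lem:reduction} to the support rotation family. Proposition~\ref{prop:rotation} allows $\kappa=40(d/r)(1+(t^2/r)^{1/3})$. Hence
\[
  n=\Omega\left(\frac{dr}{\eps^2}\cdot\frac r{1+(t^2/r)^{1/3}}\right),
\]
and the last fraction is at least $\frac12\min\{r,(r/\sqrt t)^{4/3}\}$.
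\end{proof}

\section{Tomography with a PPT Gaussian measurement}
\label{sec:upper}

Let $\gamma_{d,\ell}$ be the standard complex Gaussian law on $\C^{d\times\ell}$. By Isserlis's formula, the operator
\[
  \Gamma_{\ell,s}\coloneqq\int(GG^\dagger)^{\otimes s}\dd\gamma_{d,\ell}(G)
\]
is a linear combination of tensor permutations, so it commutes with every $A^{\otimes s}$. It is invertible if $\ell\ge d$, and also if $\ell=s=1$. In these cases, let $\mathsf W_{\ell,s}$ be the measurement with density
\[
  \Gamma_{\ell,s}^{-1}(GG^\dagger)^{\otimes s}\dd\gamma_{d,\ell}(G)
\]
that reports only $W=GG^\dagger$. This is the construction of \cite[Section~5]{NZ26} with a fixed number of columns. It is a Gaussian form of the pretty good measurements studied in \cite{HHJWY17,PSTW25}.

\subsection{The protocol}

If $t\le2d$, set $s=\ell=1$. Otherwise set $s=\min\{t,2dr\}$ and $\ell=2d$. Apply $\mathsf W_{\ell,s}$ to $B$ disjoint groups of $s$ samples, and let $W$ be the sum of the outcomes. With $N\coloneqq Bs$ and $L\coloneqq B\ell$, output a state $\widehat\rho$ of rank at most $r$ that is closest in Frobenius norm to $(W-L\Id)/N$.

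\subsection{Properties of the measurement}

The next lemma is an operator-valued analogue of the classical addition rule for noncentral Wishart matrices \cite[Chapter~10]{Muirhead82}.

\begin{lemma}[Laplace transform and partial transposes]
\label{lem:laplace}
For Hermitian $\Theta\prec\Id$,
\begin{equation}
  \int e^{\Tr(\Theta W)}\,\mathsf W_{\ell,s}(\dd W)=\det(\Id-\Theta)^{-\ell}\bigl((\Id-\Theta)^{-1}\bigr)^{\otimes s}.
  \label{eq:laplace}
\end{equation}
The measurement $\mathsf W_{2d,s}$ is PPT for every $s$.
\end{lemma}

\begin{proof}
Put $V\coloneqq(\Id-\Theta)^{-1}$. The measure $e^{\Tr(\Theta GG^\dagger)}\dd\gamma_{d,\ell}(G)$ is $\det(V)^\ell$ times the law of $\sqrt V\,G$ for a standard Gaussian $G$. The left side of \eqref{eq:laplace} thus equals
\[
  \det(V)^\ell\,\Gamma_{\ell,s}^{-1}\sqrt V^{\,\otimes s}\Gamma_{\ell,s}\sqrt V^{\,\otimes s}=\det(V)^\ell\,V^{\otimes s}.
\]

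Let $J$ be a nonempty proper subset of $[s]$. Measure the samples in $J$ with $\mathsf W_{d,\abs J}$, measure the others with $\mathsf W_{d,s-\abs J}$, and add the two outcomes. By \eqref{eq:laplace}, this measurement has the same Laplace transform as $\mathsf W_{2d,s}$. Uniqueness of Laplace transforms, applied to the outcome law on each input state, shows that the two measurements are equal. Every operator of $\mathsf W_{2d,s}$ is therefore an integral of tensor products of positive semidefinite operators across the cut defined by $J$. Its partial transpose on $J$ is positive semidefinite.
\end{proof}

Single-sample measurements are always PPT, so the protocol is a $t$-sample PPT protocol in both cases.

\subsection{Analysis of the estimator}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We follow the block analysis of \cite[Section~5.3]{NZ26}. Let $\Pi$ be a rank-$r$ projector with $\Pi\rho=\rho$, and put $E\coloneqq(W-L\Id)/N-\rho$. The projection lemma proved there states that
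\begin{equation}
  \norm{\widehat\rho-\rho}_1^2\le8r\left(\norm{\Pi E\Pi}_\F^2+2\norm{\Pi^\perp E\Pi}_\F^2+2r\norm{\Pi^\perp E\Pi^\perp}_\op^2\right).
  \label{eq:projection}
\end{equation}

By \eqref{eq:laplace} and independence of the rounds,
\begin{equation}
  \E e^{\Tr(\Theta W)}=\det(\Id-\Theta)^{-L}\bigl(\Tr(\rho(\Id-\Theta)^{-1})\bigr)^N.
  \label{eq:mgf}
\end{equation}
Expanding the logarithm to second order gives $\E[E]=0$ and
\[
  N^2\E\bigl(\Tr(\Theta E)\bigr)^2\le L\Tr(\Theta^2)+2N\Tr(\rho\Theta^2).
\]
Sum this over an orthonormal basis of the Hermitian matrices with $\Pi^\perp\Theta\Pi^\perp=0$. The basis has at most $2dr$ elements, and their squares sum to at most $d\,\Id$. Hence
\[
  \E\left[\norm{\Pi E\Pi}_\F^2+2\norm{\Pi^\perp E\Pi}_\F^2\right]\le\frac{2drL}{N^2}+\frac{2d}N.
\]

When $\Theta=\Pi^\perp\Theta\Pi^\perp$, the last factor of \eqref{eq:mgf} is one. So $\Pi^\perp W\Pi^\perp$ is distributed as $ZZ^\dagger$ for a standard complex Gaussian $(d-r)\times L$ matrix $Z$. The Gaussian covariance bound $\E\norm{ZZ^\dagger-L\Id}_\op^2=O(dL+d^2)$, also stated in \cite[Section~5.3]{NZ26}, controls the last term of \eqref{eq:projection}. Altogether,
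\[
  \E\norm{\widehat\rho-\rho}_1^2=O\left(\frac{dr}N+\frac{dr^2\ell}{Ns}+\frac{d^2r^2}{N^2}\right).
\]

In both cases of the protocol, $r\ell/s\ge1$, and $r\ell/s$ is within a factor of two of $\max\{1,\min\{r,dr/t\}\}$. By Markov's inequality, $N\ge C(dr/\eps^2)(r\ell/s)$ suffices for a large universal constant $C$. Rounding $N$ up to a multiple of $s\le2dr$ changes only the constant.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The number of samples measured jointly does not by itself determine the benefit of a joint measurement. At $t=\lfloor d/\ln d\rfloor$, unrestricted measurements save a factor of order $\sqrt{d/\ln d}$ in tomography, while PPT measurements save a constant. At $t=d^2$, both reach the collective rate.

Two gaps remain. The first is the logarithm in Theorem~\ref{thm:full}. Proposition~\ref{prop:exclusion} allows each dyadic range of eigenvalues of $\sigma$ to contribute order $\Tr(\rho^2)$ to $\E\Tr(\sigma^2)$. We do not know whether a PPT ensemble can make many of these contributions large at once.

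The second gap is at low rank. Our protocol begins to improve on single-sample measurements only when $t$ exceeds a multiple of $d$, whereas Theorem~\ref{thm:rank} leaves room for an improvement once $t\gg\sqrt r$. In particular, it is open whether adaptive PPT measurements can reach the rate $dr/\eps^2$ with $t$ depending only on $r$.

The exclusion principle does not refer to tomography or to the dimension. Inequality \eqref{eq:pointwise} holds for every permutation-invariant PPT state, and it bounds a nonlinear function of the marginal by an observable. It may help to extend other arguments from product measurements to PPT measurements.

\end{document}
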